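# Cascades of Fundamental Systems and the Existence of Exact Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which nonlinear systems admit an exact observer when the input is available continuously and the sensors are sampled. The systems are real-analytic, input-affine, complete and observable. An observer may apply any Borel update at a sample, but between samples it must follow a finite-dimensional $C^1$ differential equation. We show that exact recovery of the state is possible on a non-meagre set of experiments if and only if the system is, in local coordinates, a *fundamental cascade*. This is a chain of subsystems, observed one after another, each of which is either measured directly or is a fundamental system driven by its predecessors. For nondegenerate random initial states, inputs and sampling times, the result becomes a zero–one law. A cascade has finite-dimensional observers that are exact after a fixed number of samples with probability arbitrarily close to one. For any other system, every observer with analytic flow is almost surely wrong at every sample. For reversible systems with unbounded gaps between samples, the same condition characterises asymptotic convergence on a non-meagre set. Three examples are given, including an impossibility result for inertial navigation with gyroscope bias.

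## 1 Introduction

Many nonlinear observers with almost-global convergence rely on *synchrony*: an error between the observer and the system stays constant while no correction is applied [2, 3]. Van Goor and Mahony [1] proved that a controllable system has a synchronous lift exactly when it is *fundamental*, that is, induced by a transitive Lie group action. They also proposed a hybrid architecture in which the observer integrates the input continuously and is updated whenever a sensor reports. Their theorem settles the scope of one design method. It leaves open whether the fundamental structure is demanded by the estimation problem itself. A system with no synchronous lift, such as an inertial navigation system with gyroscope bias (see [4]), might be served equally well by a different kind of observer.

Exact, or deadbeat, observers are known for systems that are linear in the unmeasured state and have continuous outputs [5], and for classes of discrete-time systems [6]. Parameter estimation-based observers [7] also use a constant error. Their recent existence theory [8] assumes continuous outputs, and its transformation depends on the entire past input. The compression of the input between samples has been studied for group-affine systems [9], and sampling is known to obstruct error linearisation [10]. Lie algebras also obstruct finite-dimensional stochastic filters [11]. A filter, however, must reproduce a prescribed function of all the data. An observer may discard data, wait, and use one part of the state to find another. We know of no earlier necessary and sufficient condition that accounts for this freedom.

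In this paper we give such a condition for complete, observable, analytic, input-affine systems, without assuming controllability. The main result (Theorem 5.5) is that an observer can be right, even once, on a non-meagre set of experiments if and only if the system is locally a fundamental cascade. In that case, for any nondegenerate random experiment, finite-dimensional observers become exact with probability arbitrarily close to one. Fundamental systems and directly measured subsystems are thus the only building blocks of exact estimation, although their cascades need not be fundamental. The statement is analogous to the cascade decompositions of automata [12] and of systems with finite-dimensional Lie algebras [13]. The obstruction is a canonical *blind distribution*, which contains the unobservable distribution of Hermann and Krener [14]. Theorem 6.2 extends the equivalence to asymptotic observers for reversible systems with unbounded sensor outages.

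Several tools are adapted from elsewhere. The use of finitely many copies of a system comes from the Lie–Scheffers theory of superposition [15]. The propagation of jets in Lemma 4.2 follows the Segre-chain method of CR geometry [16]. Two genericity arguments follow Sontag [17, 18], and the normal form uses the local splitting of Lie algebroids [19].

Section 2 fixes notation, and Section 3 defines observers and cascades. Section 4 constructs the blind distribution. Section 5 proves the main result, Section 6 treats asymptotic observers, and Section 7 gives three examples.

## 2 Preliminaries

### 2.1 Distributions

Let $\mathcal M$ be a connected real-analytic manifold of dimension $m\ge1$, and let $\mathcal K$ be the field of quotients of analytic functions on $\mathcal M$. Vector fields and one-forms may have analytic denominators, so each make up an $m$-dimensional space over $\mathcal K$. A statement holds *generically* if it holds outside the zero set of a nonzero analytic function.

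A *distribution* is a $\mathcal K$-subspace of vector fields. It is generically an analytic subbundle. It is restricted to a connected open set by extending scalars to the field of that set. A *foliated chart* of an involutive distribution $H$ is a coordinate box $(a,b)$ in which $H=\ker \mathrm db$. Its *plaques* are the slices $S_b$ on which $b$ is constant.

### 2.2 Systems

Consider
$$\dot\xi=f_v(\xi)=f_0(\xi)+\sum_i v_if_i(\xi),\qquad y^\ell=h^\ell(\xi),\quad \ell=1,\dots,\bar\ell, \tag{1}$$
where the fields and the vector-valued sensors $h^\ell$ are analytic. The input takes values in a nonempty open convex subset $\mathbb U$ of a finite-dimensional space $\mathbb L$. We assume throughout that (1) is *complete*: for bounded piecewise continuous inputs, solutions do not escape in finite forward or backward time. Write $H^\ell=\ker\mathrm dh^\ell$.

An *input segment* is a point $u=(T,w)$ of
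$$\mathcal U=(0,\infty)\times C([0,1],\mathbb U),$$
representing the input $v(t)=w(t/T)$ on $[0,T]$. The set $\mathcal U$ is open and convex in a separable Banach space. The transition map $\Phi_u$ is a diffeomorphism of $\mathcal M$, and $\Phi_u(\xi)$ is analytic in $(\xi,u)$.

Let $\mathfrak L$ be the real Lie algebra generated by the $f_v$. Let $\mathbf G$ be the group generated by their flows for $v\in\mathbb U$. It need not be a Lie group. Both act diagonally on tuples $x=(x_1,\dots,x_n)\in\mathcal M^n$, and we put
$$\mathfrak L(x)=\{(X(x_1),\dots,X(x_n)) : X\in\mathfrak L\}.$$
We use two classical results.

* **Orbit theorem** [20]. The $\mathbf G$-orbits in $\mathcal M^n$ are the maximal connected integral manifolds of the spaces $\mathfrak L(x)$. They are preserved by every $\Phi_u$ and by local flows of elements of $\mathfrak L$.
* **Krener's theorem** [21]. Suppose that a family of fields and its brackets span the tangent spaces of a $p$-manifold. From any point, some concatenation of $p$ flows of the family has rank $p$ as a function of the $p$ durations, at arbitrarily small positive durations.

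The system is *observable* if any two distinct states are separated by some $h^\ell\circ g$ with $g\in\mathbf G$. By Lemma 2.1 below, this is the usual notion.

A distribution $D$ is *invariant* if $[\mathfrak L,D]\subset D$. It is then preserved by short flows near a generic point. By analytic continuation and composition, it is preserved by every $g\in\mathbf G$ and every $\Phi_u$. Conversely, a distribution preserved by $\mathbf G$ is invariant. The largest invariant distribution contained in a distribution $C$ is therefore
$$\operatorname{inv}(C)=\bigcap_{g\in\mathbf G}g_*C.$$
Its annihilator is spanned by the annihilator of $C$ and its iterated Lie derivatives, so $\operatorname{inv}$ commutes with restriction. Observability implies $\operatorname{inv}(\bigcap_\ell H^\ell)=0$, since every $h^\ell\circ g$ is constant along this distribution.

### 2.3 Negligible Sets

The word *negligible* has two readings, which we treat in parallel.

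* **(C)** Meagre, in the sense of Baire category.
* **(P)** Null. Here manifolds carry the Lebesgue measure class, and $\mathcal U$ carries the restriction of a fixed Gaussian measure of full support.

We use three standard facts on finite products of these spaces.

* **(N1)** A Borel subset of a product is negligible if and only if the set of points with non-negligible section is negligible. For any Borel family of sets, the parameters with non-negligible section form a Borel set. These are the theorems of Fubini, Kuratowski–Ulam and Montgomery–Novikov [22, 8.41, 16.1, 17.25].
* **(N2)** The zero set of a nonzero analytic function on a connected open set is negligible. So is the preimage of a negligible set under a $C^1$ submersion to a finite-dimensional manifold. In case (P), both statements follow by slicing along finite-dimensional subspaces of the dense Cameron–Martin space.
* **(N3)** A map to a finite-dimensional manifold has locally constant rank outside a closed negligible set, provided it is $C^1$ in case (C) and analytic in case (P).

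A variation $\delta u$ of a segment $u$ defines the vector field
$$Y_{\delta u}(\xi)=\mathrm D\Phi_u(\xi)^{-1}\,\mathrm D_u\Phi_u(\xi)[\delta u].$$

**Lemma 2.1.**

1. Let $\chi$ be analytic on $\mathcal M^n$ or on $\mathrm T\mathcal M$, and let $x$ be a point of that space. If $\chi(\Phi_ux)=0$ for a non-negligible set of $u$, then $\chi(gx)=0$ for all $g\in\mathbf G$.
2. Let $x\in\mathcal M^n$. The values $Y_{\delta u}(x)$ lie in $\mathfrak L(x)$. For a dense set of $u$, they fill a subspace of codimension at most one.

*Proof.* For part 1, (N2) gives $\chi(\Phi_ux)=0$ for all $u$. Approximation in $L^1$ extends this to piecewise constant inputs. Analyticity in their durations extends it to durations of either sign.

For part 2, the inclusion holds because $\Phi_ux$ stays in the orbit of $x$. Let $\Phi^t$ be the transition map up to time $t$. Variations with $T$ fixed give
$$Y_{\delta u}=\int_0^T\sum_i\delta v_i(t)\,(\Phi^t)^*f_i\,\mathrm dt,$$
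so their values fill the span $R$ of the vectors $(\Phi^t)^*f_i(x)$.

Put $p=\dim\mathfrak L(x)$. Krener's theorem on the orbit gives a piecewise constant input, with values $v^j$ ending at times $\tau_j$, for which the $p$ vectors
$$(\Phi^{\tau_j})^*f_{v^j}(x)=(\Phi^{\tau_{j-1}})^*f_{v^j}(x)$$
are independent. Their consecutive differences lie in $R$, so $\dim R\ge p-1$. This inequality persists for a continuous input close in $L^1$. By analyticity, it holds for a dense set of $u$. ∎

## 3 Exact Observers and Fundamental Cascades

Fix a schedule $\ell_1,\ell_2,\dots$ in which every sensor occurs infinitely often. Divide it into consecutive finite *rounds*, each containing every sensor. An *experiment* is a point
$$(\xi_0,u_0,u_1,\dots)\in\mathcal E=\mathcal M\times\mathcal U^{\mathbb N}.$$
It determines sampling times $0=t_0<t_1<\cdots$, states $\xi_{k+1}=\Phi_{u_k}(\xi_k)$, and measurements $y_k=h^{\ell_k}(\xi_k)$.

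Give $\mathcal E$ the product topology, and write $\mathcal E_k=\mathcal M\times\mathcal U^k$. A probability law on $\mathcal E$ is *nondegenerate* if its marginal on each $\mathcal E_k$ vanishes on null sets. Such a law may have bounded inputs and bounded gaps between samples.

**Definition 3.1 (Observer).** An *observer* has a state space $\mathcal Z$, which is a countable disjoint union of finite-dimensional manifolds, a fixed initial state, and equations
$$\dot z=f^\dagger_v(z),\qquad z(t_k^+)=\Gamma^{\ell_k}(z(t_k),y_k),\qquad \hat\xi=\varphi(z).$$
The field $f^\dagger$ is $C^1$ in $(z,v)$ and forward complete. The maps $\Gamma^\ell$ and $\varphi$ are Borel. The observer is *analytic* if $\mathcal Z$ and $f^\dagger$ are analytic. Its *order* is the supremum of the dimensions of the components of $\mathcal Z$. It is *exact at sample $k$* if $\hat\xi(t_k^+)=\xi_k$. □

This includes the architecture of [1] and continuous–discrete extended Kalman filters. An observer may also store all past measurements, solve arbitrary equations at an update, and increase its dimension in response to the data. The essential restriction is that each input segment reaches it through a finite-dimensional differential equation.

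Write $z_k=z(t_k)$, and let $P(z,u)$ be the transition map of $f^\dagger$. To treat $t_0$ like the other times, set $\ell_0=0$, take $h^0$ constant, and let $\Gamma^0$ leave $z$ unchanged. Then $(z_{k+1},\xi_{k+1})=\Psi^{\ell_k}(z_k,\xi_k,u_k)$, where
$$\Psi^\ell(z,\xi,u)=\big(P(\Gamma^\ell(z,h^\ell(\xi)),u),\ \Phi_u(\xi)\big).$$

**Definition 3.2 (Fundamental Cascade).** Consider an analytic coordinate box with coordinates divided into blocks $x^1,\dots,x^r$. Put $D_j=\ker(\mathrm dx^1,\dots,\mathrm dx^j)$, with $D_0$ the tangent bundle. The system is a *fundamental cascade* on this box if, for each $j$, there is a sensor $\ell$ such that the following hold.

1. The stage is *triangular*: $\dot x^j=f^j_v(x^1,\dots,x^j)$.
2. The stage is *observed*: $\operatorname{inv}\big(D_j+(D_{j-1}\cap H^\ell)\big)=D_j$.
3. The stage is either *measured*, meaning $D_{j-1}\cap H^\ell\subset D_j$, or *fundamental*, meaning
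$$f_v^j=\sum_{i}\Lambda_i(v,x^{<j})\,Y_i(c,x^j). \tag{2}$$

In (2) the sum is finite and all data are analytic. The parameter $c=c(x^{<j})$ is a possibly empty list of conserved quantities. For each $c$, the fields $Y_i(c,\cdot)$ are a basis of a Lie algebra. □

A measured stage is locally a function of $y^\ell$ and the earlier stages. Equation (2) is the local form of a fundamental system [1], with the earlier stages as additional inputs. The local group action need not be transitive. If $h^\ell$ depends only on $x^1,\dots,x^j$, condition 2 is the observability rank condition for $x^j$ with the earlier stages known. In general, adding $D_j$ discards the part of the measurement that the later stages can affect.

## 4 The Blind Distribution

Suppose the state is known to lie on a given plaque. This section identifies the components of the plaque's motion that can be described by finitely many numbers.

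**Definition 4.1.** A one-form $\omega$ is *finite along* a vector field $V$ if there are $n$ and $\alpha_j\in\mathcal K$ such that
$$V^n\big(\omega(X)\big)=\sum_{j<n}\alpha_jV^j\big(\omega(X)\big)\qquad\text{for all }X\in\mathfrak L. \tag{3}$$
It is finite along a distribution if it is finite along every field in it. □

The next lemma does not use completeness, so it also applies on connected open subsets.

**Lemma 4.2.**

1. The forms finite along $V$ make up a $\mathcal K$-subspace. Forming this subspace commutes with restriction to a connected open set.
2. Let $H$ be the involutive closure of $V_1,\dots,V_r$. The following are equivalent:
   * (a) $\omega$ is finite along each $V_i$;
   * (b) $\omega$ is finite along $H$;
   * (c) in some foliated chart of $H$ on which $\omega$ is analytic, the real spaces $\{\omega(X)|_{S_b}:X\in\mathfrak L\}$ have bounded dimension.

   In that case one bound in (c) serves for all such charts.

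*Proof.* For part 1, let $\mathcal F$ be the $\mathcal K$-space of real-linear maps $\mathfrak L\to\mathcal K$. The field $V$ acts on $\mathcal F$ by differentiating values. Each form defines an element of $\mathcal F$, and it is finite exactly when its derivatives span a finite-dimensional subspace.

Let $\mathcal F_k$ be the span of the derivatives of order at most $k$ of all forms. It is finite-dimensional, and $V$ induces $\mathcal K$-linear surjections
$$\mathcal F_k/\mathcal F_{k-1}\to\mathcal F_{k+1}/\mathcal F_k.$$
These are bijective for all $k$ beyond some $k_0$. Hence $\omega$ is finite exactly when all its derivatives lie in $\mathcal F_{k_0}$.

Let $\Omega_j$ consist of the forms whose derivatives up to order $j$ lie in $\mathcal F_{k_0}$. Then $\Omega_{j+1}$ is the kernel of the $\mathcal K$-linear map
$$\Omega_j\to\mathcal F/\mathcal F_{k_0},\qquad\omega\mapsto V^{j+1}\omega.$$
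The finite forms are the eventual value of this decreasing sequence of subspaces. Independence of elements $\lambda_i\in\mathcal F$ is detected by a nonzero determinant $\det[\lambda_i(X_j)]$, which remains nonzero on any open set. Every step therefore commutes with restriction.

For part 2, assume (a). Let $n$ bound the orders in (3), and let $p=\dim H$. In any foliated chart, choose a smaller box on which all the data are analytic and the $V_i$ and their brackets span $H$. Let $\psi=\omega(X)$.

Along the flow of $V_i$, the vector $(\psi,V_i\psi,\dots,V_i^{n-1}\psi)$ solves a homogeneous linear differential equation that depends analytically on the starting point. Consequently, if the $(k+n)$-jet of $\psi$ vanishes at a point, its $k$-jet vanishes along the integral curve through that point.

By Krener's theorem, $p$ successive arcs reach an open subset of the plaque. So if the $pn$-jet of $\psi$ vanishes at one point, then $\psi$ vanishes on the plaque. The dimensions in (c) are thus bounded by the dimension $\nu$ of the space of $pn$-jets. This bound says that all determinants $\det[\omega(X_j)(a_i,b)]_{i,j=0}^{\nu}$ vanish, so it extends to the whole chart.

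If (c) holds with bound $\nu$ and $V\in H$, every Wronskian $\det[V^i(\omega(X_j))]_{i,j=0}^\nu$ vanishes. Then $\omega,V\omega,\dots,V^\nu\omega$ are dependent in $\mathcal F$, which gives (b). Clearly (b) implies (a). ∎

For involutive $H$, define the *asynchronous distribution* $E(H)$ to be the annihilator of the forms that are finite along $H$. It increases with $H$ and commutes with restriction. Also $E(0)=0$, and $E(\mathrm T\mathcal M)=0$ exactly when $\mathfrak L$ is finite-dimensional. Write $\widehat H$ for the smallest invariant involutive distribution containing $H$.

**Lemma 4.3.** The distribution $E(H)$ is invariant, and $E(H)=E(\widehat H)$. Moreover, $E(D)\subset D$ for every invariant involutive $D$, even one defined only on a connected open set.

*Proof.* Let $\omega$ be finite along $H$. Near a plaque where the dimension in (c) is maximal, Cramer's rule gives
$$\omega(X)=\sum_ic_i^X(b)\,\psi_i(a,b),$$
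with analytic $c_i^X$ and finitely many fixed functions $\psi_i$. For $Y\in\mathfrak L$,
$$(L_Y\omega)(X)=Y(\omega(X))-\omega([Y,X]).$$
On each plaque this lies in the span of the functions $\psi_i$, $Y\psi_i$ and $(Yb_j)\psi_i$. Thus $L_Y\omega$ is finite along $H$, and $E(H)$ is invariant.

The dimension in (c) is the supremum of the ranks of $\omega\oplus\dots\oplus\omega$ on $\mathfrak L(x)$, over tuples $x$ in the plaque. The orbit theorem therefore gives
$$E(g_*H)=g_*E(H)=E(H).$$
Since $\widehat H$ is the involutive closure of finitely many $g_*H$, Lemma 4.2 gives $E(\widehat H)=E(H)$.

Finally, in a foliated chart of an invariant $D$, each function $Xb_j$ is constant on plaques. Thus each $\mathrm db_j$ is finite along $D$. ∎

Fix a basis $\omega=(\omega_1,\dots,\omega_s)$ of the annihilator of $E(H)$. Call a foliated chart of $H$ *regular* if these forms are analytic and pointwise independent on it. In such a chart, a tuple of points $x_i=(a_i,b)$ on a common plaque has coordinates $(a_1,\dots,a_n,b)$.

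**Lemma 4.4.** There is an integer $q$, depending only on $H$ and the system, such that the following hold in every regular chart, with $E=E(H)$.

1. For each $n$ there is a nonzero analytic function $\sigma_n(a_1,\dots,a_n,b)$ such that, where $\sigma_n\ne0$, the space $\mathfrak L(x)$ has constant dimension and contains $E(x_1)\oplus\dots\oplus E(x_n)$.
2. For generic $(a_1,\dots,a_q,b)$, every $X\in\mathfrak L$ that vanishes at $x_1,\dots,x_q$ takes values in $E$ on all of $S_b$.

*Proof.* For part 1, let $\sigma_n$ be a nonzero minor of maximal size of the evaluation map $X\mapsto X(x)$. Where $\sigma_n\ne0$, any covector annihilating $\mathfrak L(x)$ extends to a local analytic family $(\lambda_1,\dots,\lambda_n)$ of such covectors. Freeze $a_i$ for $i\ne j$. Then $\lambda_j$ is a local one-form in $(a_j,b)$, and
$$\lambda_j(X)=-\sum_{i\ne j}\lambda_i\big[X(a_i,b)\big].$$
On each plaque these functions span at most $m(n-1)$ dimensions. By Lemma 4.2, $\lambda_j$ annihilates $E$, as required.

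For part 2, let $q$ bound the dimensions of the spaces $\{\omega(X)|_{S_b}\}$, and let $\nu\le q$ be their maximum in the chart. Evaluation at $q$ points has rank $\nu$ for some $(a_1,\dots,a_q,b)$, and hence generically. It is then injective on the corresponding space. ∎

Thus, to first order, $q$ copies of the system determine the motion of an entire plaque modulo $E$. No finite number of copies constrains the motion of a further generic point along $E$.

For invariant involutive $D$, define
$$C^\ell(D)=(D\cap H^\ell)+E(D\cap H^\ell),\qquad \mathcal R^\ell(D)=\operatorname{inv}C^\ell(D),\qquad \mathcal R(D)=\bigcap_{\ell=1}^{\bar\ell}\mathcal R^\ell(D).$$
The first term of $C^\ell(D)$ is the uncertainty left by a measurement. The second is the uncertainty that returns before the next one.

**Lemma 4.5.** Put $A=D\cap H^\ell$. Then $E(A)\subset\mathcal R^\ell(D)\subset C^\ell(D)\subset\widehat A\subset D$, and $\mathcal R^\ell(D)$ is involutive.

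*Proof.* The inclusions follow from Lemma 4.3. Write $D'=\mathcal R^\ell(D)$ and $E=E(A)=E(\widehat A)$.

In a regular chart of $\widehat A$, choose a generic tuple $(x_0,x_1,\dots,x_q)$ on a plaque $S_{b_0}$. By Lemma 4.4(1), each vector of $E(x_0)$ is the value of some $X_0\in\mathfrak L$ vanishing at $x_1,\dots,x_q$. Evaluation at these $q$ points has locally constant rank. Hence there is a field
$$Y=X_0-\sum_ic_i(b)X_i,\qquad X_i\in\mathfrak L,\quad c_i(b_0)=0,$$
that vanishes at $(a_1,b),\dots,(a_q,b)$ for all nearby $b$. By Lemma 4.4(2), $Y$ lies in $E$. Such fields span $E$ near $x_0$.

A field $V\in D'\subset\widehat A$ annihilates the $c_i$, so $[Y,V]\in D'$ by invariance. Therefore $[E,D']\subset D'$. Since $D'=E+(A\cap D')$ and $A$ is involutive, $D'+[D',D']$ lies in $A+E$. It is invariant by the Jacobi identity, so it equals $D'$. ∎

**Definition 4.6 (Blind Distribution).** The *blind distribution* $\mathcal B$ is the last term of the decreasing sequence
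$$\mathrm T\mathcal M\supset\mathcal R(\mathrm T\mathcal M)\supset\mathcal R(\mathcal R(\mathrm T\mathcal M))\supset\cdots, \tag{4}$$
which stabilises within $m$ steps. □

Since $\mathcal R$ is monotone, $\mathcal B$ is the largest invariant involutive distribution satisfying
$$\mathcal B=(\mathcal B\cap H^\ell)+E(\mathcal B\cap H^\ell)\qquad\text{for every }\ell. \tag{5}$$

**Theorem 4.7.** One has $\mathcal B=0$ if and only if the system is a fundamental cascade on some coordinate box. In that case every nonempty open set contains such a box.

*Proof.* Suppose there is a cascade, and assume inductively that $\mathcal B\subset D_{j-1}$ on its box. Put $A=\mathcal B\cap H^\ell$, where $\ell$ is the sensor of stage $j$.

If the stage is measured, then $E(A)\subset E(D_j)\subset D_j$. If it is fundamental, brackets preserve the form (2), because $c$ is conserved. The $x^j$-component of every $X\in\mathfrak L$ is then a combination of the $Y_i$ with coefficients depending on $x^{<j}$. Hence $\mathrm dx^1,\dots,\mathrm dx^j$ are finite along $D_{j-1}$, and again $E(A)\subset D_j$.

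In both cases (5) gives $\mathcal B\subset D_j+(D_{j-1}\cap H^\ell)$. Since the stage is observed, $\mathcal B\subset D_j$. By induction $\mathcal B=0$.

Conversely, let $\mathcal B=0$. We construct a flag of invariant involutive distributions from $D_0=\mathrm T\mathcal M$. Given $D_{j-1}\neq0$, choose $\ell$ with $\mathcal R^\ell(D_{j-1})\ne D_{j-1}$, and put $A=D_{j-1}\cap H^\ell$.

* If $\widehat A\ne D_{j-1}$, set $D_j=\widehat A$. This stage is measured, and hence observed.
* Otherwise set $D_j=\mathcal R^\ell(D_{j-1})$. Then $D_j+A=C^\ell(D_{j-1})$, so the stage is observed. Moreover, $E(D_{j-1})=E(A)\subset D_j$.

The flag ends at zero. Coordinates adapted to it near a generic point are triangular. It remains to obtain (2) in the second case.

Write $b=x^{<j}$ and $x=x^j$, and project $\mathfrak L$ to the $(b,x)$-space. Let $\mathcal A$ be the module that these fields generate over analytic functions of $b$. It is closed under brackets. The forms $\mathrm db,\mathrm dx$ are finite along $D_{j-1}$. By Cramer's rule, after shrinking the box, $\mathcal A$ has a finite basis that is independent on every slice $b=\text{const}$. Shrinking again, choose coordinates $b=(s,c)$ in which the $b$-components of $\mathcal A$ span exactly the $\partial/\partial s_i$. The functions $c$ are conserved.

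Suppose that $\mathcal A$ contains $\partial/\partial s_1,\dots,\partial/\partial s_{i-1}$ and has a basis independent of $s_1,\dots,s_{i-1}$. It contains a field $\partial/\partial s_i+\zeta\,\partial/\partial x$ independent of those variables. A change of $x$ along the flow of this field makes it $\partial/\partial s_i$ and preserves the hypothesis. The basis now satisfies a linear differential equation in $s_i$, with coefficients depending only on $b$ and not on $s_1,\dots,s_{i-1}$. Multiplication by the inverse fundamental matrix makes the basis independent of $s_i$ too.

At the end of this induction, $\mathcal A$ has a basis consisting of the $\partial/\partial s_i$ and fields $Y_i(c,x)$ tangent to the slices. The $Y_i$ span a Lie algebra for each $c$. Expanding the projection of $f_v$ in this basis gives (2). ∎

## 5 Existence of an Exact Observer

### 5.1 Necessity

Put $A^\ell=\mathcal B\cap H^\ell$ for $\ell=0,\dots,\bar\ell$. Equation (5) also holds for $\ell=0$. Let $\mathcal M^\circ$ be a generic open set on which the distributions in (5) are subbundles, (5) holds pointwise, and regular charts exist. For each $\ell$, fix a countable base of $\mathcal M^\circ$ consisting of regular charts of $A^\ell$ that are also foliated for $\mathcal B$.

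Let $\mathcal M^*$ consist of the points $\xi\in\mathcal M^\circ$ with the following property. In each of these charts containing $\xi$, and for each $n$, the function $\sigma_n$ is nonzero at some tuple with first entry $\xi$. This is a Borel set, and its complement is negligible by (N2). Since $\xi_k:\mathcal E_k\to\mathcal M$ is a submersion, $\xi_k\in\mathcal M^*$ outside a negligible set.

Call a Borel set $N\subset\mathcal Z\times\mathcal M^\circ$ *thin* if every section $N_z$ is negligible in every plaque of $\mathcal B$. By (N1), it suffices that the sections be negligible in the plaques of one $A^\ell$.

**Lemma 5.1.** Consider any observer, analytic in case (P). For every thin $N$ and every $k$, the event $(z_k,\xi_k)\in N$ is negligible in $\mathcal E_k$.

*Proof.* Fix a plaque $S$ of $A^\ell$ that meets $\mathcal M^*$, and fix $z$. The updated state $z^+=\Gamma^\ell(z,h^\ell(\xi))$ is the same for all $\xi\in S$. Put $p(u)=P(z^+,u)$. This map takes values in one component of $\mathcal Z$, of dimension $d$ say. Define
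$$G:S\times\mathcal U\to\mathcal Z\times\mathcal M,\qquad G(\xi,u)=(p(u),\Phi_u(\xi)).$$
We first prove that $G^{-1}(N)$ is negligible.

Let $O$ be the open set on which $G$ has locally constant rank. Its complement is negligible by (N3). We claim that on $O$,
$$\operatorname{im}\mathrm DG(\xi,u)\supset 0\oplus\mathrm D\Phi_u[\mathcal B(\xi)]. \tag{6}$$
This condition is closed in $O$. It therefore suffices to verify it at one point of each nonempty open product $S'\times\mathcal U'\subset O$.

Write $E=E(A^\ell)$ and $n=d+2$. Choose $x\in(S')^n$ with $\sigma_n(x)\ne0$, and then choose $u\in\mathcal U'$ as in Lemma 2.1(2). The space
$$W=\{Y_{\delta u}(x):\mathrm Dp(u)[\delta u]=0\}$$
has codimension at most $d+1$ in $\mathfrak L(x)$.

Suppose that, for every $j$, the $j$th projection of $W$ fails to contain $E(x_j)$. Choose a covector $\lambda_j$ that annihilates this projection but not $E(x_j)$. These $n$ functionals vanish on $W$. They are independent on $\mathfrak L(x)$, because $\mathfrak L(x)\supset\bigoplus_jE(x_j)$. This contradicts the codimension bound.

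So some projection of $W$ contains $E(x_j)$. Since
$$\mathrm DG[\delta\xi,\delta u]=\big(\mathrm Dp[\delta u],\ \mathrm D\Phi_u[\delta\xi+Y_{\delta u}(\xi)]\big)$$
and $A^\ell+E=\mathcal B$, inclusion (6) holds at $(x_j,u)$. This proves the claim.

Near a point of $O$ with $\Phi_u(\xi)\in\mathcal M^\circ$, the rank theorem makes $G$ a submersion onto a submanifold $\Sigma$. By (6) and invariance, $\mathrm T\Sigma$ contains $0\oplus\mathcal B$. In foliated coordinates, $\Sigma$ is therefore locally the product of a manifold with a plaque of $\mathcal B$, and $z$ is constant along the second factor. By (N1), $N\cap\Sigma$ is negligible in $\Sigma$. By (N2) and a countable cover, $G^{-1}(N)$ is negligible.

Now define the Borel set
$$N'=\big\{(z,\xi)\in\mathcal Z\times\mathcal M^*:\ \Psi^\ell(z,\xi,u)\in N\text{ for a non-negligible set of }u\big\}.$$
The preceding argument and (N1) show that each $N'_z$ is negligible in each plaque of $A^\ell$. Thus $N'$ is thin.

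The lemma holds for $k=0$ by (N1). If it holds for $k$, apply it to $N'$ with $\ell=\ell_k$. Another application of (N1) gives the statement for $N$ at $k+1$. ∎

**Theorem 5.2.** Suppose $\mathcal B\ne0$. For every observer, the experiments on which it is exact at some sample form a meagre set. If the observer is analytic, this set has probability zero under every nondegenerate law.

*Proof.* Equation (5) and $E(0)=0$ imply $A^\ell\ne0$ for every $\ell$. For fixed $z$, the equation
$$\varphi(\Gamma^\ell(z,h^\ell(\xi)))=\xi$$
has at most one solution on each plaque of $A^\ell$. Its solution set in $\mathcal Z\times\mathcal M^\circ$ is therefore thin. Apply Lemma 5.1 for each $k$. ∎

### 5.2 Sufficiency

The observers constructed here store their data and run finitely many copies of (1), which we call *particles*.

**Lemma 5.3.** Suppose $\mathcal B=0$, and let $K$ be the last sample of round $m$. There are countably many open sets $O_i\subset\mathcal E_K$ that cover all but a set negligible in both senses, with the following property. For each $i$, an analytic observer satisfies $\hat\xi(t)=\xi(t)$ from time $t_K^+$ onward for all experiments beginning in $O_i$. The orders of these observers have a common finite bound.

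*Proof.* To *refine* an open set of experiments means to remove a set negligible in both senses and cover the remainder by countably many connected open sets. We then continue on each piece separately. By refining, we keep every $\xi_k$ generic for the finitely many distributions used below, and we make all ranks constant. We also arrange that each inclusion considered holds either everywhere or nowhere on a piece.

The observer keeps a record $\zeta_k$ of all measurements and all particle positions at sampling times up to $t_k$. On each piece, $\zeta_k$ will be an analytic function of the experiment. We construct subspaces $W_k\subset\mathrm T_{\xi_k}\mathcal M$ such that every variation $\delta$ of the experiment satisfies
$$\mathrm D\zeta_k[\delta]=0\quad\Longrightarrow\quad\delta\xi_k\in W_k. \tag{7}$$
Begin with $W_1=\mathrm T_{\xi_1}\mathcal M$.

Given $W_k$, let $D_k$ be the smallest term of (4) containing it, and put $A_k=D_k\cap H^{\ell_k}$. Since $y_k$ is recorded, a variation as in (7) has $\delta\xi_k\in A_k$. Refine so that $\xi_k$ lies in a regular chart $(a,b)$ of $A_k$. By the rank theorem, after further refinement, $b(\xi_k)$ is an analytic function of $\zeta_k$.

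The observer can therefore launch particles at the points $(a_i,b(\xi_k))$, $i=1,\dots,q$. Choose the constants $a_i$ generically, and refine so that Lemma 4.4(2) applies. Define
$$W_{k+1}=\mathrm D\Phi_{u_k}\big[W_k\cap C^{\ell_k}(D_k)\big]. \tag{8}$$

To verify (7) at $k+1$, take a variation with $\mathrm D\zeta_{k+1}[\delta]=0$, and let $1\le j\le k$. Let $\Phi$ be the transition map from $t_j$ to $t_{k+1}$, and let $Y$ be its variation pulled back to time $t_j$. The record $\zeta_j$ has zero variation. Hence $\delta\xi_j\in A_j$, and the particles launched at $t_j$ have zero initial variation. Their positions at $t_{k+1}$ also have zero variation, so $Y$ vanishes at their launch points.

By the orbit theorem, $Y$ agrees with an element of $\mathfrak L$ at these points and at $\xi_j$. Lemma 4.4(2) gives $Y(\xi_j)\in E(A_j)$. Therefore
$$\delta\xi_{k+1}=\mathrm D\Phi[\delta\xi_j+Y(\xi_j)]\in\mathrm D\Phi\big[C^{\ell_j}(D_j)\big].$$
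The intersection of these spaces over $j$ is $W_{k+1}$, which proves (7).

We next show that $\dim W_k$ falls in every round until it is zero. Suppose it does not fall at step $k$, so that $W_k\subset C^{\ell_k}(D_k)$ on a piece. Write $W_k=\mathrm D\Phi_{u_{k-1}}[W']$, where $W'$ is independent of $u_{k-1}$. By Lemma 2.1(1), $g^*\omega$ annihilates $W'$ for every $g\in\mathbf G$ and every analytic form $\omega$ annihilating $C^{\ell_k}(D_k)$. Hence $W'$, and then $W_k$, lies in $\mathcal R^{\ell_k}(D_k)$.

If this occurs throughout a round, the spaces $W_k$ in that round are transports of one another. They share one value $D_k=D$ and lie in every $\mathcal R^\ell(D)$. Minimality gives $D=\mathcal R(D)$, so $D=\mathcal B=0$.

After $m$ rounds we thus have $W_K\cap C^{\ell_K}(D_K)=0$. A variation that fixes $\zeta_K$ has $\delta\xi_K\in W_K\cap A_K=0$. After a last refinement, $\xi_K$ is an analytic function of $\zeta_K$. The observer launches a particle there and reports its position thereafter.

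Extend the update maps by constants outside their domains. Only finitely many distributions $A_k$ occur, so the number of particles and the length of the record are uniformly bounded. ∎

Observability allows these local observers to be combined without prior knowledge of which piece contains the experiment.

**Theorem 5.4.** Suppose that the system is observable and $\mathcal B=0$. Fix a nondegenerate law.

1. For every $\varepsilon>0$, some analytic observer of finite order is exact from the end of round $m+1$ onward with probability at least $1-\varepsilon$.
2. Some analytic observer, whose dimension may grow with time, is almost surely exact from some sample onward.

*Proof.* We first prove the following claim by induction on $r$. Let $\xi$ be the state at the start of a round, and let $Q\not\ni\xi$ be a connected analytic submanifold of dimension $r$. Then almost every choice of inputs for the next $r+1$ rounds distinguishes $\xi$ from every point of $Q$.

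Choose $\xi'\in Q$. By observability, some sensor separates a pair in the orbit of $(\xi,\xi')$. By Lemma 2.1(1), it almost surely separates the two trajectories when it next reports. The points of $Q$ that survive the round then lie in the zero set of a nonzero analytic function. This set is empty if $r=0$. Otherwise it is covered by countably many connected analytic hypersurfaces in $Q$, namely pieces of the regular zero sets of derivatives of that function. Apply the induction hypothesis to their transports. The failure event is $F_\sigma$, so Fubini's theorem proves the claim.

Apply the claim to the components of $\mathcal M\setminus\{\xi_0\}$. The inputs and outputs of $m+1$ rounds then determine $\xi_0$ on a Borel set of full measure. Each input segment is determined by its duration and its moments $\int_0^Tt^jv(t)\,\mathrm dt$, $j\ge0$.

Let $I$ be the least index for which the experiment begins in the set $O_I$ of Lemma 5.3. An injective Borel map between standard Borel spaces has a Borel inverse on its image [22, 15.2]. Hence $I$ is almost surely a Borel function of the outputs, durations and moments.

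Choose $J$ with $\mathbb P(I>J)<\varepsilon/2$. By martingale convergence, some Borel function of finitely many of these statistics, with values in $\{1,\dots,J\}$, equals $I$ with probability at least $1-\varepsilon$. Run the first $J$ observers of Lemma 5.3 in parallel. Compute the required moments with a clock and integrators, and report the estimate of the selected observer. This proves part 1.

For part 2, divide the schedule into blocks of $m+1$ rounds. By Fubini's theorem, the experiment starting at each block has a nondegenerate law. Apply part 1 to block $j$ with $\varepsilon=2^{-j}$, and always report the estimate from the last completed block. The Borel–Cantelli lemma completes the proof. ∎

We can now state the main result.

**Theorem 5.5.** Let (1) be analytic, complete and observable. Fix a schedule in which every sensor occurs infinitely often, and a nondegenerate law. The following are equivalent.

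1. The system is a fundamental cascade on some coordinate box.
2. The blind distribution is zero.
3. Some observer is exact at some sample on a non-meagre set of experiments.
4. Some analytic observer is exact at some sample with positive probability.
5. For every $\varepsilon>0$, some analytic observer of finite order is exact from the end of round $m+1$ onward with probability at least $1-\varepsilon$.

*Proof.* Theorem 4.7 gives $1\Leftrightarrow2$. Lemma 5.3 gives $2\Rightarrow3$, and Theorem 5.4 gives $2\Rightarrow5$. Clearly $5\Rightarrow4$. Theorem 5.2 gives $3\Rightarrow2$ and $4\Rightarrow2$. ∎

For a system that cannot be decomposed, a synchronous lift is itself necessary.

**Corollary 5.6.** Suppose in addition that the system is controllable, in the sense that $\mathfrak L$ spans every tangent space. Suppose that its only invariant involutive distributions are $0$ and $\mathrm T\mathcal M$, and that $H^\ell\ne0$ for all $\ell$. Then the conditions of Theorem 5.5 hold if and only if the system admits a synchronous lift, or equivalently is fundamental, in the sense of [1].

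*Proof.* Here $\widehat{H^\ell}=\mathrm T\mathcal M$ for all $\ell$, so $E(\mathrm T\mathcal M)\subset\mathcal R(\mathrm T\mathcal M)$. If $\mathcal B=0$, then $\mathcal R(\mathrm T\mathcal M)$ is proper and hence zero. Thus $\mathfrak L$ is finite-dimensional. Conversely, if $\mathfrak L$ is finite-dimensional, every $E(H)$ vanishes, and (5) and observability give $\mathcal B=0$.

A finite-dimensional Lie algebra generated by complete fields consists of complete fields [23, Ch. IV]. For controllable systems, having a finite-dimensional complete algebra is equivalent to both stated properties [1, §§4–5]. ∎

## 6 Asymptotic Observers under Sensor Outages

A synchronous error does not drift during an outage of any length. This section shows that unbounded outages can turn the failure of exactness into a failure of convergence. Negligible now means meagre. Outside a meagre set of experiments, the gaps between samples are unbounded and $t_k\to\infty$.

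Let $\rho$ be a continuous pseudometric on $\mathcal M$. Call $\xi\in\mathcal M^\circ$ *$(\varepsilon,\ell)$-confined* if it has a neighbourhood $S$ in its $A^\ell$-plaque such that, for a dense set of $u$, the set $\Phi_u(S)$ lies in some closed ball of radius $\varepsilon$.

**Lemma 6.1.** Fix an observer and $\varepsilon>0$. Outside a meagre set of experiments, if $\rho(\varphi(z_k),\xi_k)\le\varepsilon$ for all large $k$, then $\xi_k$ is $(\varepsilon,\ell_k)$-confined for all large $k$.

*Proof.* Let $N_0^\ell\subset\mathcal Z\times\mathcal M^\circ$ consist of the $(z,\xi)$ for which the error at $\Psi^\ell(z,\xi,u)$ is at most $\varepsilon$ for a comeagre set of $u$. Let $N_1^\ell$ consist of the $(z,\xi)$ for which $(N_0^\ell)_z$ is comeagre in the $A^\ell$-plaque through $\xi$ of one of the fixed charts. Both sets are Borel by (N1).

A Borel subset of a plaque differs from an open set by a meagre set. Since the charts form a base, $N_0^\ell\setminus N_1^\ell$ is thin. If $(z,\xi)\in N_1^\ell$, then $\xi$ is confined. Indeed, the next estimate is constant over the plaque. By (N1) and continuity, it is within $\varepsilon$ of the whole image of the plaque for a comeagre set of $u$.

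For fixed $k_0$, consider the Borel set of experiments with error at most $\varepsilon$ for all $k\ge k_0$. Up to a meagre set, it is a countable union of open cylinders in which it is comeagre. Each cylinder leaves $u_k$ unrestricted for large $k$. By (N1), outside a meagre subset of the cylinder, $(z_k,\xi_k)\in N_0^{\ell_k}$ for all large $k$. Lemma 5.1 allows us to replace $N_0^{\ell_k}$ by $N_1^{\ell_k}$. ∎

Call the system *reversible* if, for every pair $x\in\mathcal M^2$, the closure of $\{\Phi_ux:u\in\mathcal U\}$ contains $\mathbf Gx$. Every driftless system with $\mathbb U=-\mathbb U$ is reversible.

**Theorem 6.2.** Let (1) be analytic, complete, observable and reversible, and let $\rho$ be a metric inducing the topology of $\mathcal M$. Some observer achieves $\rho(\hat\xi(t),\xi(t))\to0$ on a non-meagre set of experiments if and only if the system is a fundamental cascade on some coordinate box.

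*Proof.* Sufficiency follows from Theorem 4.7 and Lemma 5.3. For necessity, suppose $\mathcal B\ne0$. Then $E(\mathcal B)\ne0$, since otherwise (5) would contradict observability. Define
$$\bar\rho(x,x')=\sup_{g\in\mathbf G}\rho(gx,gx'),\qquad \kappa(x)=\limsup_{x'\to x}\bar\rho(x,x'),$$
where the limit is taken within the $\mathcal B$-plaque of $x$. The function $\bar\rho$ satisfies the triangle inequality and is constant on orbits of pairs. Hence $\kappa(\xi_k)=\kappa(\xi_0)$ whenever both points lie in $\mathcal M^\circ$.

We first show that $\kappa(x)>0$ for $x\in\mathcal M^*$. Choose coordinates on its $\mathcal B$-plaque, centred at $x$, in which the constant field $\mathbf e_1$ lies in $E(\mathcal B)$. Choose a vector $\theta$ such that $\sigma_2(x,s\theta+w\mathbf e_1)$ is not identically zero in $(s,w)$. Write this function as $s^p\tau(s,w)$ with $\tau(0,\cdot)\not\equiv0$. Choose a small $w_0>0$ such that $\tau(0,\cdot)$ has no zero in $(0,w_0]$.

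For each $\delta\in(0,w_0)$ and all small $s\ne0$, the curve
$$w\mapsto(x,s\theta+w\mathbf e_1),\qquad \delta\le w\le w_0,$$
avoids the zeros of $\sigma_2$. Since $\mathcal B$ is invariant, the diagonal fields are tangent to the manifold of pairs on a common plaque. Near the curve they span an involutive subbundle, which contains its velocity by Lemma 4.4(1). The curve thus lies in one orbit, and
$$\bar\rho(x,s\theta+\delta\mathbf e_1)\ge\rho(x,s\theta+w_0\mathbf e_1).$$
Letting $s\to0$ and then $\delta\to0$ gives $\kappa(x)\ge\rho(x,w_0\mathbf e_1)>0$.

Next let $x\in\mathcal M^*$ be $(\varepsilon,\ell)$-confined, with neighbourhood $S$. Continuity and reversibility give $\bar\rho\le2\varepsilon$ on $S\times S$. Choose $x'\in S$ with $\sigma_2(x,x')\ne0$ in a chart of $A^\ell$. By Lemma 4.4(1), there are $X_i\in\mathfrak L$ that vanish at $x'$ and whose values at $x$ span $E(A^\ell)(x)$. These fields preserve $\mathcal B$ and vanish at a point of the $\mathcal B$-plaque, so they are tangent to that plaque.

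By (5), the images of $S$ under the small flows $\exp(\sum s_iX_i)$ cover a neighbourhood of $x$ in the $\mathcal B$-plaque. These flows fix $x'$ and preserve $\bar\rho$. Hence $\bar\rho(x',\cdot)\le2\varepsilon$ on that neighbourhood, and $\kappa(x)\le4\varepsilon$.

Apply Lemma 6.1 for all rational $\varepsilon>0$. Outside a meagre set,
$$\limsup_{k\to\infty}\rho(\hat\xi(t_k),\xi(t_k))\ge\kappa(\xi_0)/4>0. \qquad ∎$$

## 7 Examples

The first example has an exact observer but no synchronous lift. The second shows how the answer depends on the sensors. The third concerns gyroscope bias.

### 7.1 A Rotating Body Heated from One Direction

Let $\eta\in\mathrm S^2$ be the bearing of a heat source, and let $\theta\in\mathbb R^2$ be two temperatures. Consider
$$\dot\eta=-\Omega^\times\eta,\qquad \dot\theta=J\theta+\exp(\eta_1)\mathbf e_2,\qquad J=\begin{pmatrix}-1&1\\1&-2\end{pmatrix},$$
with the single sensor $y=(\eta_3,\theta_1)$.

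Brackets of the drift with the rotation about $\mathbf e_3$ produce all angular derivatives of $\exp(\eta_1)$. These span an infinite-dimensional space, because $\exp(\cos\alpha)$ has infinitely many nonzero Fourier coefficients. A synchronous lift requires a finite-dimensional algebra [1, §4], so none exists. Nevertheless, $(\eta,\theta)$ is a cascade of two fundamental stages.

An exact observer is explicit. Integrate $\dot{\hat R}=\hat R\Omega^\times$ from the identity. The error $e=\hat R\eta$ is constant, and sample $k$ supplies $(\hat R(t_k)\mathbf e_3)^\top e$. Three samples determine $e$ whenever the vectors $\hat R(t_k)\mathbf e_3$ are independent.

From $t_3$ onward, integrate a copy $\hat\theta$ of the second stage using the known $\eta$. The error $\exp(-J(t-t_3))(\theta-\hat\theta)$ is constant. Samples 3 and 4 determine it, since the $(1,2)$ entry of $\exp(JT)$ is positive for $T>0$.

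### 7.2 A Vehicle in a Tidal Current

A vehicle with horizontal position $p$ and depth $d$ moves in a shear current of known amplitude $v_3$:
$$\dot d=v_1,\qquad \dot p=v_2+v_3\tanh d,\qquad y^1=p^2+d^2,\qquad \mathbb U=\mathbb R^3.$$
The system is controllable, observable and reversible. Its algebra is spanned by $\partial_d$, $\partial_p$ and the fields $\tanh^{(k)}(d)\,\partial_p$, $k\ge0$.

Along the range circles, the form $\mathrm dd$ is finite. The form $\mathrm dp$ is not, since the derivatives of $\tanh$ are linearly independent. Thus $E(H^1)$ is spanned by $\partial_p$, and $H^1+E(H^1)=\mathrm T\mathcal M$. Hence $\mathcal B=\mathrm T\mathcal M$. Outside a meagre set of experiments, any given observer is neither exact at any sample nor convergent.

Both stages of these dynamics have the form (2). What fails is that the range sensor cannot observe the first stage separately from the second. Adding the sensor $y^2=d$ gives a fundamental cascade.

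### 7.3 Inertial Navigation with Gyroscope Bias

Consider attitude $R\in\mathrm{SO}(3)$, velocity $\nu$, position $p$ and bias $\beta$, with inputs $(\Omega,a)$ and gravity $\mathbf g$:
$$\dot R=R(\Omega-\beta)^\times,\qquad\dot\nu=Ra+\mathbf g,\qquad\dot p=\nu,\qquad\dot\beta=0.$$

**Proposition 7.1.** Let the sensors be any analytic functions of $(R,\nu,p)$. Under any nondegenerate law, every analytic observer is almost surely inexact at every sample. For every observer, outside a meagre set of experiments, the attitude error angle has upper limit $\pi$.

*Proof.* The attitude components of fields in $\mathfrak L$ have the form $R\,\mu(\beta)^\times$, and brackets act on $\mu$ by the cross product. The constant maps and $\mu=\beta$ occur. The identity
$$\mathbf e_j\times(\mathbf e_i\times\beta)=\beta_j\mathbf e_i-\delta_{ij}\beta$$
gives all linear maps. Further cross products give every homogeneous polynomial map of degree at least two, as the attitude component of a field in $[\mathfrak L,\mathfrak L]$.

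Fields in $[\mathfrak L,\mathfrak L]$ are independent of $(\nu,p)$. Bracketing them with the accelerometer fields gives the pure velocity fields $R(\mu(\beta)\times a)$.

Let $H$ be the distribution of bias directions. Since $\mu$ has arbitrarily large degree, a form finite along $H$ must annihilate the velocity directions. So $E(H)$ contains them. By invariance under the drift, it contains the position directions. The polynomial attitude components then show that it contains the attitude directions too. Every $H^\ell$ contains $H$, so $H^\ell+E(H^\ell)=\mathrm T\mathcal M$. Hence $\mathcal B=\mathrm T\mathcal M$, and Theorem 5.2 gives the first statement.

For the second, let $\rho$ be the angle between attitudes, and fix a constant input with angular part $\Omega$. Every neighbourhood in an $H^\ell$-plaque contains a segment of biases on a line through $\Omega$, with the other coordinates fixed. For large $T$, the attitudes $R\exp(T(\Omega-\beta)^\times)$ over this segment cover a closed geodesic.

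Every attitude is at angle $\pi$ from some point of that geodesic, because every line meets every plane in $\mathbb{RP}^3\cong\mathrm{SO}(3)$. Given $\varepsilon<\pi$, the image of the bias segment therefore lies in no ball of radius $\varepsilon$, for all sufficiently nearby input segments. No point is $(\varepsilon,\ell)$-confined, and Lemma 6.1 completes the proof. ∎

The proposition applies even if every sample reports the full attitude, velocity and position without noise. Its second statement depends on unbounded outages. It does not exclude asymptotic bias estimation when the gaps between samples are bounded.

## 8 Conclusion

For complete, observable, analytic, input-affine systems with sampled sensors, exact observers exist in the sense of Theorem 5.5 precisely for local fundamental cascades. The obstruction is the blind distribution, which is obtained from the accessibility algebra and the sensors in at most $m$ steps. For reversible systems under unbounded outages, it also decides asymptotic convergence on a non-meagre set of experiments. The fundamental systems of [1] are therefore required by the estimation problem itself, for every stage that is not measured directly. We have not treated measurement noise, nor bounded the order of the observers in Theorem 5.4, which depends on the law and on the permitted failure probability.
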